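# Uniform Recovery of Separated Low-Rank Gaussian Chain Graphs under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian chain graph model with sparse undirected edges and low-rank directed effects has a sparse plus low-rank precision matrix. Hidden confounders produce the same form, so the causal reading of the low-rank part has relied on their absence. In this paper, we allow confounders. We bound the rank, the undirected degree and the spectral norms of the parameters, and impose a separation condition between the directed effects and the confounder loadings. With $p$ nodes, the condition holds with high probability for random weights that have supports of size proportional to $p$ and are drawn independently of the loadings. This remains true with $cp$ confounders of arbitrary support, for a small constant $c$. Under separation, the covariance matrix determines the directed effects among all models of no larger rank, with a square-root stability bound that is free of $p$. The effects can be estimated from $n\ge p$ observations at rate $(p/n)^{1/4}$, uniformly over the class. For a small separation margin and between $\log p$ and $cp$ confounders, this rate is minimax up to a factor $(\log p)^{5/4}$. The undirected part is also recovered when the confounding is not concentrated on few nodes. Under stronger conditions, which admit $c\sqrt p$ confounders with diffuse loadings, two semidefinite programs give an estimator that is consistent as $p$ and $n/p$ diverge.

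## 1 Introduction

Chain graphs describe systems in which some variables are related symmetrically and others causally. Under the Andersson–Madigan–Perlman interpretation [2], a Gaussian chain graph is a linear structural equation model. Its coefficient matrix carries the directed edges, and the precision matrix of its noise carries the undirected ones. Conditional independence determines such a graph only up to Markov equivalence, so exact recovery needs further structure.

Zhao, Zhang and Wang [20] obtained this structure from a low-rank coefficient matrix, an assumption also used for directed acyclic graphs [7, 14]. They noted that the precision matrix of the observations is then sparse plus low rank. They proved local identifiability under a transversality condition and a distinct-eigenvalue condition, and consistency in fixed dimension under an additional irrepresentability condition. The approach has since been extended to time series [6].

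That model has no hidden variables. Yet a sparse plus low-rank precision matrix is also the standard signature of hidden variables [3]. In the stock returns analyzed in [20], for example, an unobserved market factor would itself contribute a low-rank term. It therefore matters whether dense causal effects can be told apart from confounding, and at what statistical cost.

Existing approaches to confounding do not settle this. Methods based on a sparse plus low-rank decomposition assign the low-rank part to confounders and look for causal structure in the remainder [8, 19]. Rank constraints recover equivalence classes under rank faithfulness and conditions on pure children [5]. With known treatments and outcomes, factor confounding leaves unrestricted effects determined only up to an orthogonal matrix [12]. Moreover, identifiability at almost every parameter need not yield any uniform statistical guarantee [16].

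In this paper, we prove three results for low-rank chain graphs with confounders and bounded parameters.

1. Under a deterministic separation condition, any model of no larger rank whose covariance is within $\delta$ of the truth has directed effects within $C\sqrt\delta$ of the truth. The constant depends on neither the number of nodes nor the number of confounders. The confounders may be sparse or arbitrarily weak, and need not be identifiable themselves.
2. The resulting uniform rate is $(p/n)^{1/4}$. It is optimal up to a logarithmic factor when the separation margin is small and between $\log p$ and $cp$ confounders are allowed.
3. Under a certificate condition, and given a pilot estimate of the noise precision, the directed effects can be estimated in polynomial time, at a slower rate.

Several ingredients have earlier sources. We order variables by comparing variances, as in [4, 10, 20], but apply the comparison to linear combinations that remove the confounders. These resemble granular instruments [9]. Treating causal weights as generic relative to the confounding is in the spirit of [11]. Our diagonal certificates are related to ellipsoid fitting [17]. The lower bound uses information percolation [1, 15], and its exponents resemble those in [13].

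Section 2 sets up the model, Section 3 treats identifiability and defines the estimators, and Section 4 gives their error bounds. Section 5 concludes. The proofs follow in the Appendix and the Supplement.

We write $[p]=\{1,\dots,p\}$, $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. The $j$th largest singular value is $\sigma_j$, and $P_{\mathcal W}$ is the orthogonal projection onto $\mathcal W$. The notation $O(\cdot)$ refers to the Euclidean or spectral norm.

## 2 Chain graph model

Let $x\in\mathbb R^p$ satisfy
$$x=Bx+\Gamma z+\epsilon,\qquad z\sim N(0,I_h),\quad \epsilon\sim N(0,\Omega^{-1}),\tag{1}$$
where $z$ is unobserved and independent of $\epsilon$. The graph $\mathcal G$ has an edge $j\to i$ when $B_{ij}\ne0$, and an edge $i-j$ when $i\ne j$ and $\Omega_{ij}\ne0$. Its chain components are the connected components of its undirected part. As in [20], $(\Omega,B)$ is *CG-feasible* if these components can be ordered so that every directed edge goes to a strictly later component. The model of [20] is the case $\Gamma=0$.

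Put $A=(I-B)^{-1}$, $\Psi=\Omega^{-1}$ and $\Phi=\Psi+\Gamma\Gamma^\top$. The covariance and precision matrices of $x$ are
$$\Sigma=A\Phi A^\top,\qquad \Theta=(I-B)^\top(\Omega-N)(I-B),\tag{2}$$
where $N=\Omega-\Phi^{-1}$. By the Woodbury formula, $0\preceq N\preceq\Omega\Gamma\Gamma^\top\Omega$ and $\mathrm{col}(N)=\mathrm{col}(\Omega\Gamma)$.

Fix integers $r\ge1$ and $d,h\ge0$, and a number $\rho\ge\max(2,r)$. Let $\mathcal Q$ be the set of triples $(\Omega,B,\Gamma)$ such that

- $\Omega\succ0$, $(\Omega,B)$ is CG-feasible, and each node has at most $d$ undirected neighbors;
- $\mathrm{rank}(B)\le r$ and $\Gamma\in\mathbb R^{p\times h}$;
- $\|\Omega\|,\|\Omega^{-1}\|,\|B\|,\|\Gamma\|\le\rho$.

The ordering is unknown, the number of parents is unrestricted, and $h$ is only an upper bound on the number of confounders. Throughout, we set
$$k=2r+h,\qquad t=2k(2d+1)^2,\qquad s_0=(r+1)k+t .$$
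By (2), $\mathrm{rank}(\Theta-\Omega)\le k$.

## 3 Proposed method

### 3.1 Identifiability of $\mathcal G$

A small example shows the obstacle. Split the nodes into two groups, let $\Omega=I$, and let $\gamma$ be a unit vector on the first group and $g\neq0$ a vector on the second. The models
$$(B,\Gamma)=(0,\ \gamma+g)\qquad\text{and}\qquad (B,\Gamma)=(g\gamma^\top,\ \gamma-g)\tag{3}$$
have the same distribution. In both, the regression of the second group on the first has coefficient $g\gamma^\top/2$ and residual covariance $I+gg^\top/2$. The causal weights of the second model are pieces cut from its confounder loading. Our condition excludes this.

Let $\mathcal W\subseteq\mathbb R^p$ be a subspace. Call a vector a *patchwork* of $\mathcal W$ if $[p]$ can be partitioned into sets $J,S_0,\dots,S_r$, with $|J|\le t$, so that on each $S_l$ the vector agrees with some element of $\mathcal W$. Empty sets are allowed. Let $D(w,\mathcal W)$ be the Euclidean distance from $w$ to the set of patchworks. This distance is homogeneous in $w$, is unchanged by adding an element of $\mathcal W$ to $w$, and does not increase when $\mathcal W$ grows. Define
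$$\mathcal V=\mathrm{col}(B^\top),\qquad \mathcal U=\mathrm{col}(\Omega B),\qquad \mathcal H=\mathrm{col}(\Omega\Gamma),$$
and fix a margin $\kappa\in(0,1]$.

**Assumption 1 (separation).** The nonzero singular values of $B$ are at least $\kappa$, and
$$D(v,\mathcal U+\mathcal H)\ge\kappa|v|\quad(v\in\mathcal V),\qquad D(u,\mathcal V+\mathcal H)\ge\kappa|u|\quad(u\in\mathcal U).$$

This suffices for the directed edges. The undirected edges need more, because a confounder of just two nodes can imitate an undirected edge.

**Assumption 2.** Every $w\in\mathcal H$ retains norm at least $\kappa|w|$ after any $t$ coordinates are deleted.

**Theorem 1.** *Let $(\Omega,B,\Gamma)\in\mathcal Q$ satisfy Assumption 1. Let $(\Omega',B',\Gamma')\in\mathcal Q$ have covariance $\Sigma'$ and $\mathrm{rank}(B')\le\mathrm{rank}(B)$. Then*
$$\|B'-B\|\le C\,\|\Sigma'-\Sigma\|^{1/2},$$
*where $C$ depends only on $(r,d,\rho,\kappa)$. If both triples also satisfy Assumption 2, the same bound holds for $\|\Omega'-\Omega\|$.*

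The competing triple need not be separated or close to the true one, and it may have different chain components. Taking $\Sigma'=\Sigma$ shows that $B$ is the unique coefficient matrix of minimum rank compatible with the distribution. For this conclusion the norm bounds are immaterial, since $\rho$ may be arbitrarily large. Within the class where both assumptions hold, the whole graph $\mathcal G$ is globally identifiable.

To see when Assumption 1 holds, fix $\Omega$ and $\Gamma$ as in $\mathcal Q$, and fix an ordering of the chain components. For $a\in[r]$, choose node sets $\mathcal I_a$ and $\mathcal O_a$ such that every component meeting $\mathcal I_a$ strictly precedes every component meeting $\mathcal O_a$. Sets with different indices may overlap. Let
$$B=\sum_{a=1}^r u_av_a^\top,\qquad \mathrm{supp}(u_a)\subseteq\mathcal O_a,\quad \mathrm{supp}(v_a)\subseteq\mathcal I_a,\tag{4}$$
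and let $s$ be the smallest size of these $2r$ sets. By *random weights* we mean that the free entries of the $u_a$ and $v_a$ are independent and uniform on $[-p^{-1/2},p^{-1/2}]$.

**Proposition 1.** *(a) If $s>s_0$, then for Lebesgue-almost all weights in (4), Assumption 1 holds with some $\kappa>0$.*

*(b) Let $\alpha>0$ and $s\ge\max(\alpha p,2s_0)$. With probability at least $1-2re^{-p}$, random weights satisfy Assumption 1 with a margin $\kappa$ depending only on $(r,\alpha,\rho)$.*

Here $\Gamma$ need not be generic, but it is fixed before the weights are drawn. For fixed $r$ and $d$, the number of confounders may be a constant fraction of $s$.

**Remark 1 (Limits of identifiability).** Example (3) shows that Theorem 1 fails if either separation or the rank comparison is dropped. The order of $h$ in Proposition 1(a) is also optimal. Let $\Omega=I$, $\Gamma=0$ and $B=uv^\top$, and suppose $u$ has at most $h$ nonzero entries. For $j\in\mathrm{supp}(v)$, put $B'=B+ue_j^\top$. The covariance of $(I-B')x=\epsilon-u\epsilon_j$ differs from $I$ in one block of order at most $h+1$. This block is a positive multiple of the identity plus a positive semidefinite matrix of rank at most $h$. Hence $B'$ explains the same distribution with at most $h$ confounders. If $v$ has at most $h$ nonzero entries, use $B'=B+e_iv^\top$ with $i\in\mathrm{supp}(u)$. In particular, the effects of a single hub are not identifiable when $h\ge1$.

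### 3.2 Learning algorithm

Let $\widehat\Sigma=n^{-1}\sum_i x_ix_i^\top$ be computed from $n\ge p$ independent observations. Put $\delta_n=11\bar\sigma\sqrt{p/n}$, where $\bar\sigma=\bar\sigma(r,\rho)$ bounds $\|\Sigma\|$ on $\mathcal Q$.

**The minimum-rank estimator.** Among the triples in $\mathcal Q$ whose covariance is within $\delta_n$ of $\widehat\Sigma$, let $(\widehat\Omega,\widehat B,\widehat\Gamma)$ be one with the smallest $\mathrm{rank}(\widehat B)$. If there is none, choose any triple. This estimator uses neither $\kappa$ nor the true rank, but we do not know how to compute it efficiently.

**The semidefinite estimator.** The second estimator targets $H^*=\mathrm{Cov}(x-\epsilon,\epsilon)=(A-I)\Psi$. No chain component causes itself, so $H^*$ and $\Omega H^*\Omega$ have zero diagonals. Also,
$$K:=\Sigma-\Psi=H^*+H^{*\top}+H^*\Omega H^{*\top}+A\Gamma\Gamma^\top A^\top,\tag{5}$$
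and the last term is positive semidefinite. These facts give convex constraints.

The inputs are the rank $r$, a pilot estimate $\widetilde\Omega\succ0$, an accuracy $\delta>0$ and a constant $R$. Put $\widehat K=\widehat\Sigma-\widetilde\Omega^{-1}$. Let $\mathcal F$ be the set of matrices $H=\widehat KX\widehat K$ such that $\|X\|_*\le R$ and
$$\|\mathrm{diag}(H)\|_1+\|\mathrm{diag}(\widetilde\Omega H\widetilde\Omega)\|_1\le R\delta,\qquad H+H^\top+H\widetilde\Omega H^\top\preceq\widehat K+R\delta I .$$

1. Find any $H_1\in\mathcal F$. Let $\Pi$ project onto the eigenvectors of $\widehat K+R\delta I-H_1-H_1^\top$ with eigenvalues at most $\sqrt\delta$.
2. Let $\widehat P$ project onto the leading $r$ left singular vectors of $\widehat K\Pi$.
3. Find $H_2\in\mathcal F$ minimizing $\|(I-\widehat P)H_2\|$, and return $\widetilde B=I-(I+H_2\widetilde\Omega)^{-1}$.

By a Schur complement, Steps 1 and 3 are bounded semidefinite programs of polynomial size. Solving them to accuracy of order $\delta$ takes polynomial time and changes only the constants below. No ordering of the nodes is searched for.

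## 4 Asymptotic theory

All bounds in this section hold in finite samples, so $p$ and $h$ may grow with $n$.

**Theorem 2.** *Suppose the true triple lies in $\mathcal Q$ and satisfies Assumption 1, and $n\ge p$. With probability at least $1-2e^{-p}$,*
$$\|\widehat B-B\|\le \nu_n:=C(p/n)^{1/4},$$
*where $C$ depends only on $(r,d,\rho,\kappa)$. Suppose also that Assumption 2 holds and the search is restricted to triples satisfying it. Then $\|\widehat\Omega-\Omega\|\le\nu_n$ on the same event. If, in addition, all nonzero entries of $B$ and $\Omega$ exceed $2\nu_n$ in modulus, thresholding at $\nu_n$ recovers $\mathcal G$ exactly.*

The bound is uniform over confounders that are too weak to detect. The next theorem shows that such confounders force the slow rate.

**Theorem 3.** *There are $\kappa_0=\kappa_0(r)>0$ and an absolute constant $c>0$ with the following property. Suppose $\kappa\le\kappa_0$ and $n\ge p\ge6s_0$, and let $\ell\in[h]$. For every estimator $\check B$, some triple in $\mathcal Q$ satisfying Assumption 1 has*
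$$\Pr\left\{\|\check B-B\|\ge c\,\ell^{-5/4}\Big(\frac{p^{1-1/\ell}}{n}\Big)^{1/4}\right\}\ge\frac14 .$$
*This remains true if $\Omega=I$, the causal ordering is known, and $B$ has rank one.*

When $h\ge\log p$, we may take $\ell=\lceil\log p\rceil$. Under the conditions of Theorem 3, the minimax error therefore lies between constant multiples of
$$(p/n)^{1/4}(\log p)^{-5/4}\qquad\text{and}\qquad(p/n)^{1/4}.$$
With $\ell=1$, a single confounder already forces the rate $n^{-1/4}$ in fixed dimension. Thus the exponent $1/2$ in Theorem 1 cannot be improved.

For the semidefinite estimator, write $B=UV^\top$, where $U$ and $V$ have columns $u_1,\dots,u_r$ and $v_1,\dots,v_r$, and put $M=[U,\ \Psi V,\ \Gamma]$.

**Assumption 3.** The factorization can be chosen with $|u_a|,|v_a|\le\rho$ and $v_a^\top u_b=0$ for $b\ge a$, and so that for each $a\in[r]$ there are diagonal matrices $\Lambda_a,\Lambda_a'$ of norm at most $1/\kappa$ with
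$$M^\top\Lambda_aM=e_ae_a^\top,\qquad M^\top\Omega\Lambda'_a\Omega M=e_{r+a}e_{r+a}^\top .$$

Roughly, the entrywise square of each weight vector must be far from the span of the other entrywise products of weights and loadings.

**Proposition 2.** *Suppose $s\ge\max(\alpha p,4k^2)$ in (4). With probability at least $1-2re^{-p}$, random weights satisfy Assumption 3 with $\kappa$ depending only on $\alpha$.*

**Theorem 4.** *Suppose the true triple lies in $\mathcal Q$ and satisfies Assumption 3. There are positive constants $R,\delta_0,C$, depending only on $(r,\rho,\kappa)$, such that*
$$\|\widehat\Sigma-\Sigma\|+\|\widetilde\Omega-\Omega\|\le\delta\le\delta_0\quad\Longrightarrow\quad\|\widetilde B-B\|\le C\delta^{\,2^{-r-3}} .$$
*In the setting of Proposition 2, let $\mu$ be a known bound on the squared row norms of $\Gamma$. Take $\delta=C'(\sqrt{p/n}+p^{-1/2}+\mu)$ with a suitable $C'=C'(r,d,\rho)$, and suppose $\delta\le\delta_0$. Then a hard-thresholded $\widehat\Sigma^{-1}$ is a pilot of the required accuracy with probability at least $1-2e^{-p}$.*

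For random weights and $h\le c\sqrt p$, the polynomial-time estimator is thus consistent whenever $p\to\infty$, $n/p\to\infty$ and $\mu\to0$. It needs no lower bound on the strength of the confounders.

## 5 Conclusion

For bounded parameters satisfying the separation condition, low-rank causal effects can be distinguished from hidden confounding uniformly, even when the number of confounders is a small constant fraction of the number of nodes. The price is a fourth-root rate, which no estimator avoids on this class.

Several gaps remain. The polynomial-time estimator needs stronger conditions and has a slower proved rate. The logarithmic gap in the minimax rate is open, as is the exact dependence on $p$ for fixed $h$. For dense effects with entries of order $1/p$, our guarantee of exact edge recovery needs $n$ of order $p^5$, which we do not claim is optimal. The paper is theoretical and reports no experiments.

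## Appendix: Proof of theorems

The constants $c,C$ may change from line to line and depend only on the quantities named in each statement. By Lemma 1, $B^{r+1}=0$. Hence $A$, $\Sigma$, $\Theta$ and $N$ are bounded on $\mathcal Q$ in terms of $(r,\rho)$.

**Proof of Theorem 1.** Let $\delta=\|\Sigma'-\Sigma\|$, and mark the quantities of the second triple by primes. Since all parameters are bounded, we may assume that $\delta$ is below a small constant. Note that $\|\Theta'-\Theta\|\le C\delta$.

*Step 1: the noise precisions nearly agree outside $t$ nodes.* Let $\Delta=\Omega-\Omega'$. Both $\Theta-\Omega$ and $\Theta'-\Omega'$ have rank at most $k$, so $\sigma_{2k+1}(\Delta)\le C_0\delta$. Put $J=\{j:|\Delta e_j|>C_0\delta\}$.

Each row and column of $\Delta$ has at most $2d+1$ nonzero entries. The support of one column therefore meets those of at most $(2d+1)^2$ columns. If $|J|>t$, a greedy choice gives $2k+1$ columns in $J$ with disjoint supports, which contradicts the singular value bound. Thus $|J|\le t$. By Cauchy–Schwarz in each row,
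$$|\Delta y|\le\sqrt{2d+1}\,C_0\delta\,|y|\qquad\text{whenever }y_J=0.\tag{6}$$

Let $S_0,\dots,S_r$ be the layers of the *second* triple, given by Lemma 1. For a subspace $\mathcal W$, define
$$\mathcal Y_l(\mathcal W)=\{y\perp\mathcal W:\ \mathrm{supp}(y)\subseteq S_l\setminus J\},\qquad \mathcal Y(\mathcal W)=\bigoplus_{l=0}^r\mathcal Y_l(\mathcal W).$$
The orthogonal complement of $\mathcal Y(\mathcal W)$ consists of patchworks of $\mathcal W$. Hence
$$|P_{\mathcal Y(\mathcal W)}w|\ge D(w,\mathcal W)\qquad\text{for all }w.\tag{7}$$

*Step 2: the column spaces of $B$ and $B'$ nearly agree.* Write $\mathcal Y=\mathcal Y(\mathcal U+\mathcal H)$, with summands $\mathcal Y_l$. Take a unit vector $y\in\mathcal Y_l$ and put $\xi=\Omega y$. Then $B^\top\xi=0$ and $\Gamma^\top\xi=0$, so
$$\Sigma\xi=Ay,\qquad \xi^\top\Sigma\xi=y^\top\Omega y .$$
The vector $\xi'=\Omega'y$ is supported in $S_l$, and $|\xi'-\xi|\le C\delta$ by (6). Write $A'^\top\xi'=\xi'+f$ and $g=\Gamma'^\top A'^\top\xi'$. The vector $f$ is supported on layers before $S_l$, so $y^\top f=0$. Therefore
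$$\xi'^\top\Sigma'\xi'=y^\top\Omega'y+f^\top\Psi'f+|g|^2,\qquad \Sigma'\xi'=A'(y+\Psi'f+\Gamma'g).$$
Comparing the two quadratic forms gives $|f|^2+|g|^2\le C\delta$. Comparing $\Sigma\xi$ with $\Sigma'\xi'$ then gives $|(A-A')y|\le C\sqrt\delta$. Summing over the layers, we obtain $\|(A-A')P_{\mathcal Y}\|\le C\sqrt\delta$.

By (7) and Assumption 1, $|P_{\mathcal Y}B^\top w|\ge\kappa^2|w|$ for $w\in\mathrm{col}(B)$. So for each unit $u\in\mathrm{col}(B)$ there is $y\in\mathcal Y$ with $By=(I-B)u$ and $|y|\le C$. Then $u=(A-I)y$ is within $C\sqrt\delta$ of $(A'-I)y\in\mathrm{col}(B')$. Since $\delta$ is small and $\mathrm{rank}(B')\le\mathrm{rank}(B)$, the two column spaces have equal dimension, and their principal angles are at most $C\sqrt\delta$. With $E=B'-B$, this yields
$$\|(I-P_{\mathrm{col}(B)})E\|\le C\sqrt\delta.\tag{8}$$

*Step 3: induction from the last layer.* Write $\mathcal Z=\mathcal Y(\mathcal V+\mathcal H)$, with summands $\mathcal Z_l$. By (7) and Assumption 1, $|P_{\mathcal Z}\Omega u|\ge\kappa|u|/\rho$ on $\mathrm{col}(B)$. Together with (8), this shows that
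$$|Ew|\le C\big(|P_{\mathcal Z}\Omega Ew|+\sqrt\delta\,\big)\qquad\text{for every unit vector }w.\tag{9}$$
It remains to prove $\|P_{\mathcal Z_l}\Omega E\|\le C\sqrt\delta$ for $l=r,r-1,\dots,0$.

Assume this for all layers after $l$, and take a unit vector $y\in\mathcal Z_l$. Since $By=0$, the vector $Ey=B'y$ is supported on layers after $S_l$. For $j\le l$, we have $P_{\mathcal Z_j}\Omega'B'y=0$, so (6) gives $|P_{\mathcal Z_j}\Omega Ey|\le C\delta$. For $j>l$, the induction hypothesis applies. Hence (9) gives $|B'y|\le C\sqrt\delta$.

Now $By=0$ and $Ny=0$, so (2) gives
$$\Theta y=(I-B)^\top\Omega y,\qquad y^\top\Theta y=y^\top\Omega y .$$
Put $w=y-B'y$. Since $y^\top\Omega'B'y=0$,
$$y^\top\Theta'y=y^\top\Omega'y+(B'y)^\top\Omega'B'y-w^\top N'w .$$
It follows that $w^\top N'w\le C\delta$. As $N'\succeq0$ is bounded, $|N'w|\le C\sqrt\delta$. Consequently
$$\Theta'y=(I-B')^\top(\Omega'-N')w=(I-B')^\top\Omega y+O(\sqrt\delta).$$
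Subtracting $\Theta y$ gives $|E^\top\Omega y|\le C\sqrt\delta$. This completes the induction, which has $r+1$ steps. By (9), $\|B'-B\|\le C\sqrt\delta$.

*Step 4: the undirected part.* Since $\Omega-N=A^\top\Theta A$, the matrix $G=N-N'$ equals $\Delta+O(\sqrt\delta)$. By (6) and symmetry, the blocks $G_{J^cJ^c}$, $G_{JJ^c}$ and $G_{J^cJ}$ are $O(\sqrt\delta)$. Assumption 2 provides matrices $T,T'$ of norm at most $1/\kappa$ such that $w_J=Tw_{J^c}$ on $\mathrm{col}(N)$ and $w_J=T'w_{J^c}$ on $\mathrm{col}(N')$. Expanding the right side verifies that
$$G_{JJ}=TG_{J^cJ}+G_{JJ^c}T'^\top-TG_{J^cJ^c}T'^\top .$$
Thus $G$, and hence $\Delta$, is $O(\sqrt\delta)$. ∎

**Proof of Theorem 2.** For Gaussian data, $\|\widehat\Sigma-\Sigma\|\le(2a+a^2)\|\Sigma\|$ with probability at least $1-2e^{-n\tau^2/2}$, where $a=\sqrt{p/n}+\tau$ [18, Chapter 6]. With $\tau=\sqrt{2p/n}$, the bound is at most $\delta_n$. On this event the true triple is a candidate. So $\mathrm{rank}(\widehat B)\le\mathrm{rank}(B)$, and the fitted covariance is within $2\delta_n$ of $\Sigma$. Theorem 1 gives both error bounds. The claim about thresholding follows because the spectral norm bounds every entry. ∎

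**Proof of Theorem 3.** We construct a prior under which $B$ depends on a sign $\vartheta$ that can be learned only through a chain of $\ell$ weak confounders.

*Step 1: the prior.* Split $[p]$ into $\mathcal I$ and $\mathcal O$ with $|\mathcal I|=\lfloor p/2\rfloor$, and regard $\mathbb R^{\mathcal I}$ and $\mathbb R^{\mathcal O}$ as subspaces of $\mathbb R^p$. Put
$$m=\lfloor|\mathcal O|/\ell\rfloor,\qquad \sigma=\Big(\frac{m\,p^{-1/\ell}}{768\,n}\Big)^{1/2},\qquad b=\frac{\sqrt{\sigma/2}}{\ell}.$$
Since $p\ge6s_0\ge24\ell$, we have $m\ge\max\{2,p/(4\ell)\}$. Thus $b\ge c\,\ell^{-5/4}(p^{1-1/\ell}/n)^{1/4}$.

Fix a unit vector $\gamma\in\mathbb R^{\mathcal I}$. Draw the following independently:

- $v$, uniform in the unit ball of $\mathbb R^{\mathcal I}$;
- a uniformly random orthonormal family $u,u_0,o_{ja}$ in $\mathbb R^{\mathcal O}$, for $1\le j<\ell$ and $a\in[m]$;
- uniform signs $\vartheta$ and $\theta_{ja}$.

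Define
$$q_0=\frac{u_0}{\sqrt\ell},\qquad q_j=\frac1{\sqrt m}\sum_a\theta_{ja}o_{ja}\quad(1\le j<\ell),\qquad q_\ell=\frac{\vartheta u}{\sqrt\ell}.$$
Let $G$ have columns $\sqrt\sigma(q_{j-1}-q_j)$ for $j\in[\ell]$, and let $\iota=\ell^{-1/2}(1,\dots,1)^\top\in\mathbb R^\ell$. Set
$$\Omega=I,\qquad B=u(v+\vartheta b\gamma)^\top,\qquad \Gamma=\gamma\iota^\top+G(I-\iota\iota^\top/2)^{-1/2},$$
padding $\Gamma$ with zero columns. Since $\|B\|\le2$ and $\|\Gamma\|^2\le1+8\sigma\le2$, the triple lies in $\mathcal Q$.

*Step 2: separation.* Let $\varepsilon=\varepsilon(r,1/3)$ be as in Lemma 2. The space $\mathcal W_1=\mathrm{span}(u,\gamma)+\mathrm{col}(G)$ contains $\mathcal U+\mathcal H$, has dimension at most $k$, and is independent of $v$. Hence $D(v+\vartheta b\gamma,\mathcal W_1)=D(v,\mathcal W_1)\ge\varepsilon$ with probability at least $1-e^{-p}$. On this event we also have $\sigma_1(B)\ge\varepsilon$.

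The vector $\ell q_0+q_1+\dots+q_{\ell-1}+\ell q_\ell$ is orthogonal to $\mathrm{col}(G)$. It has squared norm $3\ell-1$ and inner product $\vartheta\sqrt\ell$ with $u$. So the component of $u$ orthogonal to $\mathrm{col}(G)$ has norm at least $1/\sqrt3$.

Given the signs and $\mathrm{col}(G)$, the direction of this component is uniform in $\mathbb R^{\mathcal O}\cap\mathrm{col}(G)^\perp$. We may represent it as the normalized projection of an independent vector $w$ that is uniform in the unit ball of $\mathbb R^{\mathcal O}$. Let $\mathcal W_2=\mathrm{span}(v,\gamma)+\mathrm{col}(G)$, which contains $\mathcal V+\mathcal H$. By Lemma 2, with probability at least $1-e^{-p}$,
$$D(u,\mathcal W_2)\ge D(w,\mathcal W_2)/\sqrt3\ge\varepsilon/\sqrt3 .$$
Therefore Assumption 1 holds with $\kappa_0=\varepsilon/2$, except on an event of prior probability at most $2e^{-p}\le1/8$.

*Step 3: reduction to residuals.* Reveal $v$ and the orthonormal family. The law of $x_{\mathcal I}$ does not involve the signs. Given $x_{\mathcal I}$, the $\ell$ active confounders have mean $\iota\gamma^\top x/2$ and covariance $I-\iota\iota^\top/2$. Since $G\iota/\sqrt2=b(u_0-\vartheta u)$,
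$$x_{\mathcal O}\mid x_{\mathcal I}\ \sim\ N\big((uv^\top+b\,u_0\gamma^\top)x_{\mathcal I},\ I+GG^\top\big).$$
The conditional mean is now known. All information about $\vartheta$ therefore lies in the $n$ residuals, which we may write as $G\zeta_i$ plus standard Gaussian noise, with $\zeta_i\sim N(0,I_\ell)$. Apart from that noise, their coordinates along $u_0$, $o_{ja}$ and $u$ are
$$\sqrt{\sigma/\ell}\,\zeta_{i1},\qquad \sqrt{\sigma/m}\,\theta_{ja}(\zeta_{i,j+1}-\zeta_{ij}),\qquad -\sqrt{\sigma/\ell}\,\vartheta\zeta_{i\ell}.$$
Reveal also all the $|\zeta_{ij}|$. Split each coordinate of the middle type into its two summands, each with independent noise of variance $1/2$, and reveal both. These steps can only make estimation easier.

*Step 4: percolation.* We are now in the setting of Lemma 3. The graph has a root, a terminal vertex with sign $\vartheta$, coordinate vertices with signs $\theta_{ja}$, and sample vertices with signs $\mathrm{sign}(\zeta_{ij})$. An edge from the sample vertex $(i,j)$ has $c_e^2=2\sigma\zeta_{ij}^2/m$ if it ends at a coordinate vertex. It has $c_e^2\le2\sigma\zeta_{ij}^2$ if it ends at the root or the terminal.

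A self-avoiding path from the root to the terminal contains $L\ge\ell$ sample vertices and $L-1$ coordinate vertices. There are at most $(2n)^L(2m)^{L-1}$ such paths. Since $\mathbb E\zeta_{ij}^4=3$, each is open with average probability at most $3^L(2\sigma)^{2L}m^{-(2L-2)}$. By the choice of $\sigma$, $48n\sigma^2/m=p^{-1/\ell}/16$. Hence
$$\mathbb E\big[\mathbb E(\vartheta\mid\text{all revealed data})^2\big]\le\frac m2\sum_{L\ge\ell}\Big(\frac{48n\sigma^2}{m}\Big)^L\le\frac1{16}.$$
So every guess of $\vartheta$ errs with probability at least $(1-1/4)/2=3/8$.

The two possible values of $B$ are at distance $2b$. Thus $\|\check B-B\|\ge b$ with probability at least $3/8$ under the prior. Discarding the exceptional event of Step 2 leaves probability at least $1/4$. ∎

**Proof of Theorem 4.** Put $\xi_a=\Lambda_au_a$ and $\eta_a=\Omega\Lambda_a'v_a$. These vectors are bounded, with $M^\top\xi_a=e_a$ and $M^\top\eta_a=e_{r+a}$. Let $T=(I-V^\top U)^{-1}$, so that $H^*=UTV^\top\Psi$. Since $\xi_a^\top u_b=1\{a=b\}$ and $T^{-1}$ is bounded, $\sigma_r(UT)\ge c$.

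*Step 1: feasibility.* By (5), $K\eta_a=UTe_a$. Next, $(I-B)^\top\xi_a=\xi_a-v_a$, so
$$\Sigma(\xi_a-v_a)=A\Phi\xi_a=A\Psi\xi_a=\Psi\xi_a .$$
Thus $K(\xi_a-v_a)=\Psi v_a$. It follows that $H^*=KX^*K$, where $X^*=\sum_a\eta_a(\xi_a-v_a)^\top$ has bounded nuclear norm.

We have $\|\widehat K-K\|\le C\delta$, and $\|\mathrm{diag}(Y)\|_1\le\|Y\|_*$ for every matrix $Y$. Together with (5), this gives $\widehat KX^*\widehat K\in\mathcal F$ once $R$ is a large enough constant. Fix such an $R$.

Any $H\in\mathcal F$ is within $C\delta$ in nuclear norm of $\bar H=KXK$. By (5), $\bar H=MX'M^\top$ for some $X'$. Assumption 3 then gives
$$\xi_a^\top\bar H\xi_a=\mathrm{tr}(\Lambda_a\bar H),\qquad\eta_a^\top\bar H\eta_a=\mathrm{tr}(\Lambda'_a\Omega\bar H\Omega).$$
The diagonal constraints therefore imply
$$|\xi_a^\top H\xi_a|+|\eta_a^\top H\eta_a|\le C\delta\qquad(H\in\mathcal F).\tag{10}$$

*Step 2: the column space.* Let $S=\widehat K+R\delta I-H_1-H_1^\top$, so that $S\succeq H_1\widetilde\Omega H_1^\top\succeq0$. Since $\eta_a^\top K\eta_a=0$, (10) gives $\eta_a^\top S\eta_a\le C\delta$. By the definition of $\Pi$, both $(I-\Pi)\eta_a$ and $H_1^\top\Pi$ are $O(\delta^{1/4})$. Hence $\Pi K\Pi=O(\delta^{1/4})$.

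It follows that $\Pi UTe_a=\Pi K\eta_a=O(\delta^{1/4})$, so $\Pi H^*=O(\delta^{1/4})$. Multiplying (5) by $\Pi$ on both sides now gives $\Gamma^\top A^\top\Pi=O(\delta^{1/8})$.

Put $\tau=\delta^{1/8}$ and $P=P_{\mathrm{col}(U)}$. By (5) again, $\widehat K\Pi=PK\Pi+O(\tau)$. Moreover, $PK\Pi\eta_a=UTe_a+O(\delta^{1/4})$, so $\sigma_r(PK\Pi)\ge c$. The rank-$r$ truncation $\widehat P\widehat K\Pi$ is thus within $C\tau$ of $PK\Pi$, whose column space is $\mathrm{col}(U)$. Therefore $\|\widehat P-P\|\le C\tau$.

*Step 3: the coefficients.* The feasible point of Step 1 has objective value $O(\tau)$, so $H_2=PH_2+O(\tau)$. Put $E=PH_2-H^*$ and $f_a=E^\top\xi_a$. Then $E=\sum_au_af_a^\top$. By (10) and $H^*\xi_a=0$, we have $|\xi_a^\top f_a|\le C\tau$.

The matrix constraint gives $(A\Psi+E)\Omega(A\Psi+E)^\top\preceq\Sigma+C\tau I$. Multiply by $I-B$ on the left and by its transpose on the right. With $F=(I-B)E$, this yields
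$$F+F^\top+F\Omega F^\top\preceq\Gamma\Gamma^\top+C\tau I .$$
Since $\Gamma^\top\xi_a=0$, we obtain
$$|F^\top\xi_a|^2\le C\big(\tau+|\xi_a^\top F\xi_a|\big),\qquad\text{where}\quad F^\top\xi_a=f_a-\sum_{b<a}(v_a^\top u_b)f_b .$$
Induction on $a$ gives $|f_a|\le C\tau^{2^{-a}}$. So $I+H_2\widetilde\Omega=A+O(\tau^{2^{-r}})$, and inversion proves the error bound.

*Step 4: the pilot.* For random weights, $|Be_j|\le rp^{-1/2}$. Also $N_{jj}\le|\Gamma^\top\Omega e_j|^2\le(d+1)\rho^2\mu$. By (2), every entry of $\Theta-\Omega$ is at most $C(p^{-1/2}+\mu)$ in modulus. For $C'$ large, the condition $\delta\le\delta_0$ makes $p/n$ small. On the event in the proof of Theorem 2, every entry of $\widehat\Sigma^{-1}-\Omega$ is then at most
$$\lambda=C\big(\sqrt{p/n}+p^{-1/2}+\mu\big)$$
in modulus. Keep only the entries of $\widehat\Sigma^{-1}$ that exceed $\lambda$ in modulus. The resulting error matrix is symmetric and has at most $d+1$ nonzero entries per row, each at most $2\lambda$. Its norm is at most $2(d+1)\lambda$. ∎

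## Supplement: Auxiliary lemmas

**Lemma 1.** *If $(\Omega,B)$ is CG-feasible and $\mathrm{rank}(B)\le r$, then $[p]$ splits into possibly empty layers $S_0,\dots,S_r$. Each layer is a union of chain components, and every directed edge goes to a strictly later layer.*

*Proof.* Let $S_l$ be the union of the components not yet assigned whose parents all lie in earlier layers. By feasibility, this exhausts the nodes. Each nonempty $S_l$ with $l\ge1$ contains a node whose row of $B$ is nonzero on $S_{l-1}$ and zero on $S_l,S_{l+1},\dots$. These rows are linearly independent, so there are at most $r$ of them. ∎

**Lemma 2.** *Let $\mathcal W$ be a fixed subspace of dimension at most $k$, and let $Q$ be a fixed invertible matrix. Let $w$ be a random vector in the unit ball, supported on $s\ge\max(\alpha p,2s_0)$ fixed coordinates, with density at most $(p/4)^{s/2}$ there. Then*
$$\Pr\{D(Qw,\mathcal W)\ge\varepsilon/\|Q^{-1}\|\}\ge1-e^{-p}$$
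*for some $\varepsilon=\varepsilon(r,\alpha)>0$. The density condition holds for random weights and for the uniform law on the unit ball.*

*Proof.* The patchworks of $\mathcal W$ form a union of at most $(r+2)^p$ subspaces $\mathcal L$, each of dimension at most $s_0\le s/2$. Suppose $Qw$ is within $\varepsilon/\|Q^{-1}\|$ of $\mathcal L$. Then $w$ is within $\varepsilon$ of the restriction of $Q^{-1}\mathcal L$ to the $s$ coordinates.

The unit ball of that restricted space has an $\varepsilon$-net of size at most $(3/\varepsilon)^{s/2}$. A ball of radius $2\varepsilon$ in $\mathbb R^s$ has volume at most $(8\pi e\varepsilon^2/s)^{s/2}$, and hence probability at most $(18\varepsilon^2/\alpha)^{s/2}$. The total probability is at most $(r+2)^p(54\varepsilon/\alpha)^{s/2}$, which is below $e^{-p}$ for small $\varepsilon$. The last claim holds because the unit ball contains the cube $[-p^{-1/2},p^{-1/2}]^s$. ∎

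The next lemma is a form of the information-percolation bound of [1, 15]. We include its short proof.

**Lemma 3.** *Give the root of a finite graph the sign $+1$, and the other vertices independent uniform signs $\theta_a$. For each edge $e=\{a,b\}$, observe $c_e\theta_a\theta_b$ plus independent standard Gaussian noise. Then $\mathbb E[\mathbb E(\theta_a\mid\text{observations})^2]$ is at most the probability that $a$ is connected to the root when edges are open independently with probabilities $\min(1,c_e^2)$.*

*Proof.* Fix an edge $e$ with sign product $X$, and condition on the observations from all other edges. The conditional mean of $\theta_a$ given $X$ is affine in $X$, with slope $\beta$, say. An observation $Y$ on $e$ increases the second moment in question by $\beta^2\mathrm{Var}\{\mathbb E(X\mid Y)\}$.

Let $q$ be the conditional probability that $X=1$, and let $f_\pm$ be the densities of $N(\pm c_e,1)$. For $0<q<1$, Cauchy–Schwarz gives
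$$\frac{\mathrm{Var}\{\mathbb E(X\mid Y)\}}{\mathrm{Var}(X)}=\int\frac{q(1-q)(f_+-f_-)^2}{qf_++(1-q)f_-}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le c_e^2 .$$
So the second moment does not decrease if we replace $Y$ by an observation that reveals $X$ with probability $\min(1,c_e^2)$ and otherwise reveals nothing.

Make this replacement on every edge in turn. If $a$ is not connected to the root by revealed edges, flipping all signs in its cluster leaves the observations unchanged. Its conditional mean is then zero. ∎

## Supplement: Proof of Propositions 1 and 2

**Proof of Proposition 1.** List the vectors $\Omega u_a$ and $v_a$ as $w_1,\dots,w_{2r}$. Let $\mathcal W_j$ be spanned by $\mathcal H$ and all of these vectors except $w_j$, and put $\kappa_1=\min_jD(w_j,\mathcal W_j)$.

With the other vectors fixed, $w_j$ ranges over a subspace of dimension at least $s$. The patchworks of $\mathcal W_j$ form a finite union of subspaces of dimension at most $s_0$. In case (a), Fubini's theorem gives $\kappa_1>0$ almost everywhere. In case (b), Lemma 2 gives $\kappa_1\ge\varepsilon/\rho$ with probability at least $1-2re^{-p}$.

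For $v=\sum_ac_av_a$, choose $a$ with $|c_a|$ largest, and let $w_j=v_a$. Then
$$|v|\ge D(v,\mathcal U+\mathcal H)\ge D(v,\mathcal W_j)\ge\kappa_1|c_a|\ge\frac{\kappa_1|v|}{r\max_i|w_i|}.$$
This is the first separation inequality, and it also gives $\sigma_r(V)\ge\kappa_1/\sqrt r$. The same argument applies to the vectors $\Omega u_a$. Hence $\sigma_r(B)\ge\kappa_1^2/(r\rho)$. In case (b), $\max_i|w_i|\le\rho$, so the margin depends only on $(r,\alpha,\rho)$. ∎

**Proof of Proposition 2.** Order the factors by the last chain component meeting $\mathcal I_a$. Then $\mathcal I_a\cap\mathcal O_b=\emptyset$ for $b\ge a$, so $v_a^\top u_b=0$.

Let $w$ be either the column $u_a$ of $M$ or the column $v_a$ of $\Omega M$, and let $s'\ge s$ be the size of its support. Condition on the other columns, and call their span $\mathcal W$. Write $\circ$ for the entrywise product. We need a bounded vector whose inner product with $w\circ w$ is $1$ and which is orthogonal to
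$$w\circ\mathcal W+\mathrm{span}(\mathcal W\circ\mathcal W).$$
By $\ell_1$–$\ell_\infty$ duality, it suffices to bound from below the $\ell_1$ distance from $w\circ w$ to this space.

Put $g=\sqrt p\,w$. After multiplication by $p$, the coordinates of such a difference have the form
$$\phi_i(\theta)=g_i^2-g_ia_i(\theta)-b_i(\theta),$$
where $a_i,b_i$ are fixed linear forms and $\theta$ has dimension at most $k^2\le s'/4$.

Suppose some $\theta$ has $|\phi_i(\theta)|\le\varepsilon$ for at least $s'/2$ indices in the support. These inequalities define a polyhedron. Its point of minimum norm is the minimum-norm solution of a system of at most $s'/4$ equations $\phi_i(\theta)=\pm\varepsilon$. There are at most $3^{s'}$ such systems.

For a given system, that solution depends only on the $g_i$ appearing in it. Given these, each other index satisfies $|\phi_i|\le\varepsilon$ independently, with probability at most $\sqrt{2\varepsilon}$. This is because a monic quadratic has modulus at most $\varepsilon$ on a set of length at most $2\sqrt{2\varepsilon}$. At least $s'/4$ other indices must satisfy the inequality. So the supposed event has probability at most $6^{s'}(2\varepsilon)^{s'/8}$, which is below $e^{-p}$ for small $\varepsilon=\varepsilon(\alpha)$.

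Outside this event, the $\ell_1$ distance is at least $\alpha\varepsilon/2$. A union bound over the $2r$ columns proves the claim with $\kappa=\alpha\varepsilon/2$. ∎
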